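# How Many Blocks Does the Block-wise Multiplier Bootstrap Need? Dimension-free Size Bounds with Student's Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Han (2023) calibrates a test for autocovariance change points by attaching Gaussian multipliers to $N$ differences of adjacent blocks. The simulations there use $N=12$ for a maximum over as many as $250{,}000$ entries. We ask how large the false alarm probability can be for a given $N$ when the dimension, the covariance and the norm are unrestricted. For Gaussian blocks and any nominal level $\alpha<1/2$, it is at most $\alpha+O(1/N)$. For $\alpha\le0.05$, the worst case agrees up to $O(N^{-9/8})$ with the one-dimensional case, in which Student's $t_N$ is compared with a normal critical value. This determines the sharp constant of the $1/N$ term. For sufficiently small levels, depending on $N$, the agreement is exact. The bounds carry over to heavy-tailed time series whose dimension grows while the number of blocks stays fixed.

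INDEX WORDS: autocovariance change point, multiplier bootstrap, Student's $t$ distribution, Gaussian measure of convex sets

# Chapter 1. Introduction

## 1.1 Overview

The moving sum procedure of Han (2023, Sections 2.3 and 2.4.1) compares truncated autocovariance matrices on the two sides of a checkpoint. Its threshold is a quantile of a Gaussian combination of $N$ block differences. No result on the size of this calibration is given there.

The usual justification of a bootstrap is that it estimates the law of the statistic. Here the bootstrap covariance has rank at most $N$, and that justification fails when the dimension is very large. Control of false alarms is a weaker requirement. We show that the number of blocks it needs does not depend on the dimension, and that at conventional levels dimension one is the hardest case to first order.

## 1.2 Introduction to size bounds for the multiplier bootstrap

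Hall (1992) describes the fixed-dimensional theory, in which symmetric intervals have coverage error of order $1/N$. Chernozhukov et al. (2013) justify the multiplier bootstrap for a maximum of $p$ coordinates, and Chernozhukov et al. (2022) obtain the error $(\log^5(pN)/N)^{1/4}$. Lopes and Masini (2026) and Chernozhukov and Koike (2026) sharpen the underlying Gaussian comparison for general covariance matrices. The latter bound is stated through Gaussian widths and has order $(\log^3p/N)^{1/2}$ in the worst case. Koike (2024) expands the coverage probability for invertible covariance matrices, with a remainder of order $1/N$ times powers of $\log(pN)$. Over all covariance matrices, these bounds are informative only if $N$ exceeds a power of $\log p$.

The closest dimension-free results are those of Arlot et al. (2010), who obtain valid resampling regions for Gaussian vectors by adding correction terms to the threshold. With few blocks, one may also use a scalar $t$ test (Ibragimov & Müller, 2010) or a randomization test (Canay et al., 2017). Our results concern the uncorrected bootstrap quantile. They are one-sided, as they must be, and do not assert consistency of the bootstrap distribution.

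Two ideas in the proofs have precedents. Klartag and Regev (2011) study averages over random subspheres by treating low-degree components separately, and Paouris and Valettas (2018) use tangent lines from Ehrhard's inequality. The step that produces Student's constant is an application of the B-theorem of Cordero-Erausquin et al. (2004).

## 1.3 Organization of this paper

Section 2.1 defines the procedure. Section 2.2 treats Gaussian blocks and Section 2.3 treats time series. All proofs are in Section 2.4.

## 1.4 Notation

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $\bar\Phi=1-\Phi$, and define $z_\alpha$ by $2\bar\Phi(z_\alpha)=\alpha$. We write $\gamma$ for standard Gaussian measure and $\sigma$ for the uniform probability on a unit sphere. The Euclidean and maximum norms are $|\cdot|_2$ and $|\cdot|_\infty$, and $\|\cdot\|_q$ is the $L_q$-norm of a random variable. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathrm F}$ are the Frobenius inner product and norm. Positive constants $c,C$ may change from line to line, and $\tilde O(\cdot)$ hides powers of $\log N$.

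# Chapter 2. Worst-case size of the block-wise bootstrap

## 2.1 Problem Setup

Let $\{Y_t\}$ be an $\mathbb R^d$-valued time series and fix a lag $\ell$. Let $X_t\in\mathbb R^p$, $p=d^2$, collect the entries of $Y_{t-\ell}Y_t^\intercal$ after truncation by $\psi_\tau(x)=\operatorname{sign}(x)(|x|\wedge\tau)$. Divide each of the two windows around a checkpoint into $N$ blocks of length $n$, where $N$ is even ($N=2R$ in Han's notation). Let $B_r$ be $n^{-1/2}$ times the sum of $X_t$ over block $r$, and put

$$
Z_0=\frac1{\sqrt{2N}}\Big(\sum_{r=1}^NB_r-\sum_{r=N+1}^{2N}B_r\Big),\qquad Z_r=\frac{B_{2r-1}-B_{2r}}{\sqrt2},\quad 1\le r\le N.
$$

With $\|\cdot\|=|\cdot|_\infty$, the moving sum statistic and its bootstrap version are

$$
T=\|Z_0\|,\qquad T^*=\Big\|N^{-1/2}\sum_{r=1}^Ne_rZ_r\Big\|,
$$

where $e\sim\mathcal N(0,I_N)$ is independent of the data. Write $\mathbb P^*$ for probability given the data. The test rejects when $T>\chi_\alpha$, where

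$$
\chi_\alpha=\inf\{x:\mathbb P^*(T^*\le x)\ge1-\alpha\}.
$$

The contrasts defining $Z_0,\dots,Z_N$ are orthonormal. Hence, if the $B_r$ are i.i.d. Gaussian with covariance $\Sigma$, then

$$
Z_0,\dots,Z_N\ \text{ are i.i.d. }\ \mathcal N(0,\Sigma).\tag{2.1.1}
$$

We study this model for every $N\ge1$ and every seminorm $\|\cdot\|$. The worst-case size is

$$
\pi_N(\alpha)=\sup_{p,\ \Sigma,\ \|\cdot\|}\mathbb P(T>\chi_\alpha).
$$

Taking $p=1$ gives $\pi_N(\alpha)\ge s_N(\alpha)$, where, by the classical expansion of Student's distribution,

$$
s_N(\alpha):=\mathbb P(|t_N|>z_\alpha)=\alpha+\frac{\phi(z_\alpha)(z_\alpha^3+z_\alpha)}{2N}+O(N^{-2}).\tag{2.1.2}
$$

## 2.2 Gaussian blocks

**Theorem 2.2.1** (Worst-case size).

*(i) If $0<\alpha<1/2$, then $\pi_N(\alpha)\le\alpha+C_\alpha/N$ for all $N$. If $1/2\le\alpha<1$, then $\pi_N(\alpha)=1$.*

*(ii) If $0<\alpha\le0.05$, then for all $N$,*

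$$
s_N(\alpha)\le\pi_N(\alpha)\le s_N(\alpha)+C_\alpha N^{-9/8}.
$$

*In particular, $N\{\pi_N(\alpha)-\alpha\}\to\phi(z_\alpha)(z_\alpha^3+z_\alpha)/2$.*

*The constant $C_\alpha$ depends only on $\alpha$. Both upper bounds also hold for the right limit $\pi_N(\alpha+)$.*

In the far tail there is no remainder. Define

$$
\widehat\sigma=N^{-1/2}\max_{|a|_2=1}\Big\|\sum_{r=1}^Na_rZ_r\Big\|.
$$

**Theorem 2.2.2** (Exact Student bound). *Under (2.1.1), for every seminorm and every $t>0$ with $t^2\ge\frac{1+\sqrt5}2N$,*

$$
\mathbb P(\|Z_0\|>t\,\widehat\sigma)\le\mathbb P(|t_N|>t).
$$

*Consequently, $\pi_N(\alpha)=s_N(\alpha)$ whenever $z_\alpha^2\ge\frac{1+\sqrt5}2N$.*

For the maximum norm, $\widehat\sigma$ is the largest of the $p$ estimated standard deviations. Thus in this range a Student critical value needs no multiplicity correction.

**Remark 2.2.1.** The mean and sample covariance of $N+1$ i.i.d. Gaussian vectors reduce to (2.1.1) by an orthogonal transformation. Both theorems therefore also bound the non-coverage of the ordinary Gaussian multiplier bootstrap for a Gaussian mean, with covariance divisor $N$, in any norm.

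**Remark 2.2.2.** Part (ii) needs some restriction on $\alpha$. For the Euclidean norm and $\Sigma=I_2$, expansion (2.4.8) below gives size $\alpha+\alpha\log(1/\alpha)/N+o(1/N)$. At $\alpha=0.2$ this coefficient is $0.322$, whereas Student's is $0.297$.

**Remark 2.2.3.** We conjecture that $\pi_N(\alpha)=s_N(\alpha)$ for all $N$ when $\alpha\le0.05$. We have not computed $C_\alpha$, so our results do not certify a numerical size at Han's setting $N=12$, $\alpha=0.01$. There $s_N(\alpha)\approx0.024$.

## 2.3 Heavy-tailed time series

We now return to the time series, with no change in the two windows. Its law, $d$ and $\tau$ may depend on $n$. The quantities $N$, $\ell$, $C_0$ and $\varrho\in(0,1)$ are fixed.

**Assumption 1.** *$Y_t$ is a fixed measurable function of $(\dots,\epsilon_{t-1},\epsilon_t)$, with i.i.d. innovations, and $\max_j\|Y_{t,j}\|_4\le C_0$. Replacing $\epsilon_{t-k}$ by an independent copy changes each $Y_{t,j}$ by at most $C_0\varrho^k$ in $L_4$.*

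**Assumption 2.** *Every coordinate of $X_t$ has long-run variance at least $1/C_0$.*

Assumption 1 is the stationary case of Han's Assumptions 1 and 2, which use the dependence measure of Wu (2005).

**Theorem 2.3.1** (Fixed number of blocks). *Suppose Assumptions 1 and 2 hold, $\tau\ge1$ and $\tau^2\log^{11}(dn)=o(n)$. Then, for the maximum norm and every $\alpha\in(0,1)$,*

$$
\limsup_{n\to\infty}\mathbb P(T>\chi_\alpha)\le\pi_N(\alpha+).
$$

The dimension is restricted only through the length of the blocks. No condition on truncation bias is needed, because the bias cancels in every $Z_r$.

## 2.4 Proofs for chapter 2

### 2.4.1 Preliminary lemmas

Replacing $\|x\|$ by $\|\Sigma^{1/2}x\|$, we take $\Sigma=I$. We assume the seminorm is nonzero, since otherwise the test never rejects. Let $K=\{x:\|x\|\le1\}$. We use three results on symmetric convex sets.

- **(B)** For each symmetric matrix $D$, the function $(u,s)\mapsto\log\gamma(e^{uI+sD}K)$ is concave. This follows by diagonalizing $D$ from the B-theorem for diagonal dilations (Cordero-Erausquin et al., 2004).
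- **(E)** The function $t\mapsto\Phi^{-1}(\gamma(tK))$ is concave on $(0,\infty)$ (Ehrhard, 1983).
- **(S)** If $1-\gamma(K)=2\bar\Phi(z)$, then $1-\gamma(tK)\le2\bar\Phi(tz)$ for $t\ge1$ (Latała & Oleszkiewicz, 1999).

For $Z\sim\gamma$ and symmetric $D$, define

$$
S(u)=\mathbb P(\|Z\|>e^u),\qquad F=1-S,\qquad f=-S',
$$

$$
A(u)=\mathbb E\big[(ZZ^\intercal-I)\mathbb 1\{\|Z\|>e^u\}\big],
$$

$$
J_u(D)=\mathbb E\big[\{(Z^\intercal DZ-\operatorname{tr}D)^2-2Z^\intercal D^2Z\}\mathbb 1\{\|Z\|>e^u\}\big].
$$

The function $S$ is smooth and strictly decreasing from $1$ to $0$.

**Lemma 2.4.1.** *If $\|D\|_{\mathrm F}\le1$, then, with absolute constants, $\|A(u)\|_{\mathrm F}+|J_u(D)|\le C$ and*

$$
\gamma(e^{uI+sD}K)=F(u)+s\langle D,A(u)\rangle-\tfrac12s^2J_u(D)+O(|s|^3),\tag{2.4.1}
$$

$$
\|A(u)-A(w)\|_{\mathrm F}+|J_u(D)-J_w(D)|\le C|S(u)-S(w)|^{1/2}.\tag{2.4.2}
$$

*Moreover, $A(u)$ is positive semidefinite with trace $f(u)$, and the quadratic form*

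$$
\widetilde J_u(D)=J_u(D)+\langle D,A(u)\rangle^2/F(u)
$$

*is nonnegative on symmetric matrices, hence convex.*

*Proof.* The left side of (2.4.1) is the integral over $e^uK$ of $(2\pi)^{-p/2}\exp(s\operatorname{tr}D-x^\intercal e^{2sD}x/2)$. The first three logarithmic derivatives of this density at $s=0$ are

$$
l_1=\operatorname{tr}D-x^\intercal Dx,\qquad l_2=-2x^\intercal D^2x,\qquad l_3=-4x^\intercal D^3x.
$$

Their Gaussian moments of any fixed order are bounded by absolute constants. Both $l_1$ and $l_1^2+l_2$ have mean zero, which gives the two coefficients in (2.4.1). The third derivative is at most $\mathbb E|l_1^3+3l_1l_2+l_3|$ in absolute value. This holds at every $s$, because $K$ may be replaced by $e^{sD}K$.

Cauchy–Schwarz gives the bounds on $A$ and $J$, and (2.4.2). Taking $D$ proportional to $I$ gives $\operatorname{tr}A=f$. The second derivative at zero of the logarithm of (2.4.1) is $-\widetilde J_u(D)/F(u)$, so (B) gives $\widetilde J_u\ge0$.

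Finally, let $\Pi$ be an orthogonal projection. By Prékopa's theorem, $\mathbb P(Z\in e^uK\mid\Pi Z=x)$ is even and log-concave in $x$, so it decreases along rays. Thus

$$
\mathbb P\big(\|Z\|>e^u\ \big|\ |\Pi Z|_2=x\big)\ \text{ is nondecreasing in }x.\tag{2.4.3}
$$

For rank-one $\Pi$ this gives $\langle\Pi,A(u)\rangle\ge0$. □

The next lemma identifies the extremal case. Fix $u$, suppress it from the notation, and put

$$
G=\Phi^{-1}(F),\qquad D=A/f,\qquad a=\langle D,A\rangle.
$$

Then $D$ is positive semidefinite with trace one. For $\beta\ge1$ define

$$
\mathcal B(\beta)=-\Big(1-\frac1\beta\Big)\Big(\frac{Gf^2}{\phi(G)}-3f\Big)+\frac{2f}\beta+\beta J(D)+\frac{(f-\beta a)^2}{\beta F}.\tag{2.4.4}
$$

**Lemma 2.4.2.** *Suppose $S=2\bar\Phi(z)$ with $z\ge1.95$, and let $f_0=2z\phi(z)$. Then $f\ge f_0$ and*

$$
\mathcal B(f/f_0)\le f_0(z^2+1).
$$

*Proof.* Differentiating (S) for $e^uK$ at $t=1$ gives $f\ge f_0$. Put

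$$
L=\log(1/S),\qquad m=z^2-1,\qquad \omega=f_0/F,\qquad \mu=Gf_0/\phi(G).
$$

**Step 1.** We check that

$$
\omega\le\tfrac14,\qquad\mu\ge\max\{\tfrac{13}4,\tfrac34z^2\},\qquad\sqrt2(L-1)\le m,\qquad\sqrt2\,SL\le f_0.\tag{2.4.5}
$$

The hazard rate $h=\phi/\bar\Phi$ satisfies

$$
(3x+\sqrt{x^2+8})/4\le h(x)\le(x+\sqrt{x^2+4})/2,\qquad x>0
$$

(Birnbaum, 1942; Sampford, 1953). In particular $z^2+\frac12\le zh(z)\le z^2+1$.

At $z=1.95$ we have $\omega<0.246$, $G>1.63$ and $2.97<L<2.973$. As $z$ increases, $\omega$ decreases while $G$ and $L$ increase. Hence $\omega\le1/4$ and

$$
\mu=zh(z)\,G/h(G)\ge0.77(z^2+\tfrac12).
$$

The third inequality in (2.4.5) holds at $z=1.95$, and persists because $dL/dz=h(z)\le\sqrt2z$. It implies $\sqrt2L\le z^2+\frac12\le zh(z)=f_0/S$, which is the fourth.

**Step 2.** We bound $\widetilde J(\Pi/j)$ for a projection $\Pi$ of rank $j\in\{1,2\}$. Let $U=|\Pi Z|_2^2/j$ and $w(U)=\mathbb P(\|Z\|>e^u\mid U)$. Then $\mathbb Ew(U)=S$, and

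$$
\langle\Pi/j,A\rangle=\mathbb E[w(U)(U-1)],\qquad J(\Pi/j)=\mathbb E[w(U)P_j(U)],
$$

where $P_j(x)=(x-1)^2-2x/j$. The upper $S$-quantile of $U$ is $x_1=z^2$ or $x_2=L$, respectively. We claim that both expectations can only increase when $w$ is replaced by $\mathbb 1_{(x_j,\infty)}$. For the first, this is the usual rearrangement bound.

For the second, put $\Psi(x)=\mathbb E[\{P_j(U)-P_j(x_j)\}\mathbb 1\{U>x\}]$. The point $x_j$ exceeds the larger root of $P_j$, which is $2+\sqrt3$ or $(3+\sqrt5)/2$. The sign of $\Psi'$ shows that $\Psi$ is maximal at $0$ or at $x_j$. Since $\mathbb EP_j(U)=0$, we have $\Psi(0)\le0\le\Psi(x_j)$, so the maximum is at $x_j$. By (2.4.3), $w$ is a mixture of indicators $\mathbb 1_{(x,\infty)}$ with $x\in[0,\infty]$. Hence $J(\Pi/j)-SP_j(x_j)\le\Psi(x_j)$, which is the claim.

Evaluating the integrals gives

$$
\begin{aligned}
j=1:&\quad 0\le\langle\Pi,A\rangle\le f_0,&& J(\Pi)\le f_0m,\\
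j=2:&\quad 0\le\langle\Pi/2,A\rangle\le SL,&& J(\Pi/2)\le SL(L-1).
\end{aligned}
$$

By (2.4.5), $\widetilde J(\Pi/j)\le f_0(m+\omega)/j$ in both cases.

**Step 3.** Write $D=\sum_id_i\Pi_i$ with orthogonal rank-one projections and $d_1\ge d_2\ge\cdots$. If $d_1\le1/2$, then $D$ is a convex combination of matrices $(\Pi_i+\Pi_{i'})/2$ with $i\ne i'$. Otherwise,

$$
D=(2d_1-1)\Pi_1+\sum_{i\ge2}2d_i\,\frac{\Pi_1+\Pi_i}2.
$$

Convexity of $\widetilde J$ therefore yields

$$
\widetilde J(D)\le f_0(m+\omega)\max\{d_1,1/2\}.
$$

Set $\beta=f/f_0=1+\varepsilon$ and $y=\beta d_1$. The largest eigenvalue of $A$ is $yf_0$, so $y\le1$ by Step 2, and $fa=\|A\|_{\mathrm F}^2\ge y^2f_0^2$. Substituting in (2.4.4) and using $\mu\ge3+\omega$,

$$
\begin{aligned}
\mathcal B(\beta)/f_0&\le2+\omega\beta-\varepsilon(\mu\beta-3)-2\omega y^2+(m+\omega)\max\{y,\beta/2\}\\
&\le2+\omega-\mu\varepsilon^2-2\omega y^2+(m+\omega)\max\{y,\beta/2\}.
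\end{aligned}
$$

*Case 1: $y\ge\beta/2$.* The function $(m+\omega)y-2\omega y^2$ increases on $[0,1]$. The bound is therefore at most $m+2=z^2+1$.

*Case 2: $y<\beta/2$.* Maximizing over $\varepsilon$, the bound is at most

$$
2+\omega+\frac{m+\omega}2+\frac{(m+\omega)^2}{16\mu}\le\frac{15}8+\frac{7z^2}{12}<z^2+1.\qquad\square
$$

For a unit vector $\theta\in\mathbb R^N$ let $Z_\theta=\sum_{r=1}^N\theta_rZ_r$. For symmetric $M$ let $q_M(x)=(x^\intercal Mx-\operatorname{tr}M)/2$. Then $\mathbb E[q_M(Z)q_{M'}(Z)]=\langle M,M'\rangle/2$. Also, $q_M(Z)$ is sub-exponential with absolute constants when $\|M\|_{\mathrm F}\le1$.

**Lemma 2.4.3.** *Let $h$ be even, with $|h|\le b$ and $\mathbb E|h(Z)|\le b'\le b$. Put $M=\mathbb E[h(Z)(ZZ^\intercal-I)]$. Then $\|M\|_{\mathrm F}\le Cb'\log(eb/b')$, and*

$$
\int h(Z_\theta)\,d\sigma(\theta)-\mathbb Eh(Z)=\frac1N\sum_{r=1}^Nq_M(Z_r)+R,\qquad\mathbb ER=0,\quad\mathbb ER^2\le\frac{3bb'}{N^2}.
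$$

*Proof.* If $\|M'\|_{\mathrm F}=1$, then for every $x>0$,

$$
\langle M,M'\rangle=2\mathbb E[h(Z)q_{M'}(Z)]\le2xb'+Cbe^{-cx}.
$$

Optimizing over $x$ proves the first claim.

Expand $h=\sum_{j\ge0}h_{2j}$ in Hermite components. Then $h_2=q_M$, and its spherical average is the displayed sum. The standard Gaussian vectors $Z_\theta$ and $Z_{\theta'}$ have cross-covariance $\langle\theta,\theta'\rangle I$. Hence, for independent uniform $\theta,\theta'$,

$$
\mathbb ER^2=\sum_{j\ge2}\mathbb Eh_{2j}(Z)^2\;\mathbb E\langle\theta,\theta'\rangle^{2j}\le\frac{3\,\mathbb Eh(Z)^2}{N(N+2)}.\qquad\square
$$

### 2.4.2 Proof of Theorem 2.2.1

Let $\rho=|e|_2/\sqrt N$. For the maximum norm with $\Sigma=I_p$ and $p\to\infty$, we have $T/\sqrt{2\log p}\to1$ and $T^*/\sqrt{2\log p}\to\rho$ in probability. The median of $\rho$ is less than one, so $\pi_N(\alpha)=1$ for $\alpha\ge1/2$. The same example has limiting size zero when $\alpha<\mathbb P(\rho>1)$, which is why the theorem is one-sided.

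Now fix $\alpha<1/2$. We may assume $N$ is large. All constants below depend only on $\alpha$ and are uniform over a small neighborhood of it, which also gives the assertion about $\pi_N(\alpha+)$.

**Step 1.** We separate the length of the multiplier from its direction. Put

$$
\lambda=\log\rho,\qquad\zeta=(\rho^2-1)/2,\qquad\xi=1-1/\rho.
$$

Since $N\rho^2$ is chi-squared, $\mathbb E\zeta=0$, $\mathbb E\zeta^2=1/(2N)$ and $\mathbb Ee^{\sqrt N(|\zeta|+|\lambda|)}\le C$. Taylor expansion gives $\|\lambda-\zeta\|_4+\|\xi-\zeta\|_4=O(1/N)$ and

$$
\mathbb E\lambda=-\frac1{2N}+O(N^{-3/2}),\qquad\mathbb E\xi=-\frac3{4N}+O(N^{-3/2}).
$$

The density of $\lambda$ is $k(x)=k(0)\exp\{-N(e^{2x}-1-2x)/2\}$, with $k(0)\le C\sqrt N$. Consequently,

$$
k'(\lambda)=-2N\zeta\,k(\lambda),\qquad|k'|\le\sqrt N(\log N)\,k+1.\tag{2.4.6}
$$

The inequality follows by splitting at $|e^{2x}-1|=N^{-1/2}\log N$.

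Let

$$
\widehat S(u)=\mathbb P^*(T^*>e^u),\qquad\bar S(u)=\mathbb E\widehat S(u)=\mathbb ES(u-\lambda),\qquad\bar f=-\bar S'.
$$

Let $u(v)$ be the inverse of $\bar S$. Put $\eta=N^{-2/5}$ and $\mathcal I=[\alpha-\eta,\alpha+\eta]$.

We claim that $\bar f(u(v))\ge c$ on $\mathcal I$. With $u=u(v)$, we have $S(u+1)\mathbb P(\lambda\ge-1)\le v\le1/2$, so $S(u+1)\le2/3$. By (S), there is a constant $C_1$ such that

$$
\bar S(u+C_1)\le S(u+C_1-1)+\mathbb P(\lambda>1)\le\alpha/4.
$$

By (B), $1-\bar S=F*k$ is a convolution of log-concave functions, hence log-concave. Therefore

$$
\frac{\bar f(u)}{1-v}\ge\frac1{C_1}\log\frac{1-\alpha/4}{1-\alpha/2},
$$

which proves the claim.

**Step 2.** We bound the fluctuations of $H(v)=\widehat S(u(v))-v$. Let $h_v(x)=\mathbb P(\lambda>u(v)-\log\|x\|)$. Then $\widehat S(u(v))=\int h_v(Z_\theta)\,d\sigma(\theta)$, and Lemma 2.4.3 gives

$$
H(v)=Q(v)+R(v),\qquad Q(v)=\frac1N\sum_{r=1}^Nq_{M_v}(Z_r),\qquad M_v=\mathbb EA(u(v)-\lambda).
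$$

Dots denote derivatives in $v$. With $k$ and $k'$ evaluated at $u(v)-\log\|x\|$,

$$
\dot h_v=k/\bar f,\qquad\ddot h_v=-(k'-k\bar f'/\bar f)/\bar f^2.
$$

Here $\bar f$ and $\bar f'$ are the expectations of $k$ and $k'$ over $x\sim\gamma$. Step 1 shows that on $\mathcal I$,

$$
0\le\dot h_v\le C\sqrt N,\quad\mathbb E\dot h_v=1,\quad|\ddot h_v|\le CN\log N,\quad\mathbb E|\ddot h_v|\le C\sqrt N\log N.
$$

The decomposition in Lemma 2.4.3 is linear in $h$. Applying it to $h_v$, $\dot h_v$ and $\ddot h_v$ gives, uniformly on $\mathcal I$,

$$
\begin{gathered}
\|M_v\|_{\mathrm F}\le C,\qquad\|\dot M_v\|_{\mathrm F}\le C\log N,\qquad\|\ddot M_v\|_{\mathrm F}=\tilde O(\sqrt N),\\
\|R(v)\|_2\le C/N,\quad\|\dot R(v)\|_2\le CN^{-3/4},\quad\|\dot H(v)\|_2=\tilde O(N^{-1/2}),\quad\|\ddot H(v)\|_2=\tilde O(1).
\end{gathered}\tag{2.4.7}
$$

In particular $\Lambda:=\sup_{\mathcal I}|\dot H|\le|\dot H(\alpha)|+\int_{\mathcal I}|\ddot H|$ satisfies $\|\Lambda\|_2=\tilde O(\eta)$.

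**Step 3.** We expand the size. Define

$$
\widehat v=\bar S(\log\chi_\alpha),\qquad\mathcal E=\{\widehat v\in\mathcal I\},\qquad g(v)=\langle M_v,\dot M_v\rangle,\qquad\Gamma(v)=v-S(u(v)).
$$

We show that

$$
\mathbb P(T>\chi_\alpha)=\alpha+\frac1{4N}\,\mathbb E\big[\{2g(\widehat v)-4N\Gamma(\widehat v)\}\mathbb 1_{\mathcal E}\big]+O(N^{-9/8}).\tag{2.4.8}
$$

Since $Z_0$ is independent of $\chi_\alpha$, the size equals $\mathbb E\widehat v-\mathbb E\Gamma(\widehat v)$.

The function $v+H(v)$ is increasing and equals $\alpha$ at $\widehat v$. So $\mathcal E^c$ forces $|H|\ge\eta$ at an endpoint of $\mathcal I$. Bernstein's inequality for $Q$ and Chebyshev's inequality for $R$ give

$$
\mathbb P(\mathcal E^c)\le Ce^{-cN\eta^2}+C(N\eta)^{-2}=O(N^{-6/5}).
$$

Let $v_0$ and $v_1$ be the points of $\mathcal I$ nearest to $\alpha-Q(\alpha)$ and to $\alpha-N^{-1}\sum_{r\ge2}q_{M_\alpha}(Z_r)$, respectively. On $\mathcal E$,

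$$
|\widehat v-v_0|\le|H(\widehat v)-H(\alpha)+R(\alpha)|\le\eta\Lambda+|R(\alpha)|,
$$

and the right side has $L_2$-norm $\tilde O(\eta^2)$. Since $|H|\le1$, Cauchy–Schwarz gives $\mathbb E|H(\widehat v)-H(v_0)|=\tilde O(N^{-6/5})$. Also

$$
\mathbb E|R(v_0)-R(\alpha)|\le\int_{\mathcal I}\mathbb E|\dot R|=O(N^{-23/20}).
$$

Using $\mathbb ER(\alpha)=0$ and the symmetry of $v_0$ in $Z_1,\dots,Z_N$, we obtain

$$
\mathbb E\widehat v=\alpha-\mathbb Eq_{M_{v_0}}(Z_1)+O(N^{-9/8}).
$$

We always have $|v_0-v_1|\le|q_{M_\alpha}(Z_1)|/N$. Moreover, $v_0-v_1=-q_{M_\alpha}(Z_1)/N$ outside an event of probability $O(e^{-cN\eta^2})$. Expand $q_{M_{v_0}}(Z_1)$ to first order around $v_1$. The remainder is at most

$$
|v_0-v_1|^{3/2}\Big(\int_{\mathcal I}q_{\ddot M_v}(Z_1)^2\,dv\Big)^{1/2},
$$

whose expectation is $\tilde O(N^{-3/2}\sqrt{\eta N})=\tilde O(N^{-6/5})$. Because $v_1$ is independent of $Z_1$, the zeroth-order term has mean zero, and

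$$
\mathbb Eq_{M_{v_0}}(Z_1)=-\frac1{2N}\mathbb E\langle M_\alpha,\dot M_{v_1}\rangle+\tilde O(N^{-6/5}).
$$

By (2.4.7), replacing $\langle M_\alpha,\dot M_{v_1}\rangle$ by $g(\widehat v)\mathbb 1_{\mathcal E}$ changes its expectation by $\tilde O(\eta+\sqrt N\eta^2)=\tilde O(N^{-3/10})$. Since $|\Gamma|\le1$, this proves (2.4.8).

It remains to bound $2g(v)-4N\Gamma(v)$ from above for deterministic $v\in\mathcal I$. As $|g|\le C\log N$, this quantity is negative unless

$$
\Gamma(v)\le(\log N)^2/N.\tag{2.4.9}
$$

We assume (2.4.9) from now on.

**Step 4.** We apply Ehrhard's inequality. First consider any $u$ for which $S(u)$ lies in a fixed compact subset of $(0,1/2)$. Let $G=\Phi^{-1}(F(u))$ and $\kappa=f(u)/\phi(G)$. The tangent line in (E) gives

$$
\Delta:=S(u-\lambda)-\bar\Phi(G-\kappa\xi)\in[0,1].
$$

Taylor's formula gives

$$
\mathbb E\bar\Phi(G-\kappa\xi)-S(u)=\frac{\phi(G)}{4N}(G\kappa^2-3\kappa)+O\big((1+\kappa^3)N^{-3/2}\big).\tag{2.4.10}
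$$

If $\kappa\le c_1\sqrt N$ for a small constant $c_1$, this is at least $c\kappa^2/N-C/N$. If $\kappa>c_1\sqrt N$, use that $\sqrt{2N}\xi$ converges to a standard normal in Kolmogorov distance. Uniformly in such $\kappa$, the left side of (2.4.10) is then

$$
\bar\Phi\big(G/\sqrt{1+\kappa^2/(2N)}\big)-\bar\Phi(G)+o(1)\ge c.
$$

Thus in all cases

$$
\bar S(u)-S(u)\ge\mathbb E\Delta+c\min\{\kappa^2/N,1\}-C/N.\tag{2.4.11}
$$

Apply (2.4.11) at the point $u'$ with $S(u')=(\alpha+\frac12)/2$. It gives $\bar S(u')>v$, so $S(u(v))<S(u')$. Also $S(u(v))\ge\alpha/2$ by (2.4.9). We may therefore take $u=u(v)$, and we do so for the rest of the proof.

Combining (2.4.9)–(2.4.11) yields $\kappa\le C\log N$, $\mathbb E\Delta=\tilde O(1/N)$, $S(u)=\alpha+O(\eta)$, and

$$
4N\Gamma\ge\frac{Gf^2}{\phi(G)}-3f-\tilde O(N^{-1/2}).\tag{2.4.12}
$$

We also have $S(u-\lambda)=S(u)+f\xi+\Delta+O(\kappa^2\xi^2)$. Splitting at $|\zeta|=N^{-1/2}\log^2N$ shows that $\mathbb E[|\zeta|\Delta]=\tilde O(N^{-3/2})$. Using (2.4.6), we conclude that

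$$
\bar f(u)=2N\,\mathbb E[\zeta S(u-\lambda)]=f+\tilde O(N^{-1/2}),\qquad\mathbb E|S(u-\lambda)-S(u)|=\tilde O(N^{-1/2}).\tag{2.4.13}
$$

**Step 5.** We apply the B-theorem. Let $D=A(u)/f$ and $a=\langle D,A(u)\rangle$, as in (2.4.4). By (2.4.2) and (2.4.13), $\|M_v-A(u)\|_{\mathrm F}=\tilde O(N^{-1/4})$. By (2.4.6), $\dot M_v=2N\,\mathbb E[\zeta A(u-\lambda)]/\bar f(u)$. Together with (2.4.7) and (2.4.13), these give

$$
g=2N\,\mathbb E[\zeta\langle D,A(u-\lambda)\rangle]+\tilde O(N^{-1/4}).
$$

For $1\le\beta\le C\log N$, consider

$$
\Theta=\mathbb E\,\gamma\big(e^{(u-\lambda)I+\beta\zeta D}K\big).
$$

We evaluate $\Theta$ in two ways. First apply (2.4.1) at $u-\lambda$ with $s=\beta\zeta$. By (2.4.2), (2.4.13) and Cauchy–Schwarz, $\mathbb E[\zeta^2|J_{u-\lambda}(D)-J_u(D)|]=\tilde O(N^{-5/4})$. Hence

$$
\Theta=F-\Gamma+\frac{\beta g}{2N}-\frac{\beta^2J_u(D)}{4N}+\tilde O(N^{-5/4}).
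$$

Second, the tangent plane in (B) at $(u,0)$ gives

$$
\Theta\le F\,\mathbb E\exp\Big(\frac{\beta a\zeta-f\lambda}F\Big)=F+\frac f{2N}+\frac{(f-\beta a)^2}{4NF}+\tilde O(N^{-3/2}).
$$

Comparing the two,

$$
2\beta g\le4N\Gamma+2f+\beta^2J_u(D)+\frac{(f-\beta a)^2}F+\tilde O(N^{-1/4}).
$$

Divide by $\beta$, subtract $4N\Gamma$ and use (2.4.12). The result is

$$
2g-4N\Gamma\le\mathcal B(\beta)+\tilde O(N^{-1/4}).\tag{2.4.14}
$$

**Step 6.** For (i), take $\beta$ to be a large constant. Regard (2.4.4) as a quadratic in $f$. Its coefficients are bounded by Lemma 2.4.1, and its leading coefficient satisfies

$$
-\Big(1-\frac1\beta\Big)\frac G{\phi(G)}+\frac1{\beta F}\le-c.
$$

Thus $\mathcal B(\beta)\le C$, and (2.4.8) and (2.4.14) prove (i).

For (ii), write $S(u)=2\bar\Phi(z)$. Then $z=z_\alpha+O(\eta)\ge1.95$. Take $\beta=f/f_0\le C\log N$. Lemma 2.4.2 and (2.4.14) give

$$
2g-4N\Gamma\le2\phi(z_\alpha)(z_\alpha^3+z_\alpha)+\tilde O(N^{-1/4}).
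$$

Substituting in (2.4.8) and comparing with (2.1.2) completes the proof. □

### 2.4.3 Proof of Theorem 2.2.2

If a seminorm $\nu$ attains its maximum $b$ over the unit sphere at $w$, then $bw$ is a supporting functional there. Thus

$$
\nu(x)\ge b|\langle x,w\rangle|\quad\text{for all }x.\tag{2.4.15}
$$

Applied to $T^*$ as a function of $e$, this gives $\chi_\alpha\ge z_\alpha\widehat\sigma$. It therefore suffices to prove the first assertion.

Put $s=t/\sqrt N>1$. For $\theta$ in the unit sphere $\mathbb S^N\subset\mathbb R^{N+1}$, define

$$
\nu(\theta)=\Big\|\sum_{r=0}^N\theta_rZ_r\Big\|,\qquad\nu^\perp(\theta)=\max_{x\perp\theta,\ |x|_2=1}\nu(x),\qquad\mathcal A=\{\theta:\nu(\theta)>s\,\nu^\perp(\theta)\}.
$$

By rotation invariance, $\mathbb P(\|Z_0\|>t\widehat\sigma)=\mathbb E\,\sigma(\mathcal A)$. We bound $\sigma(\mathcal A)$ for an arbitrary seminorm $\nu$.

**Step 1.** Let $\theta,\theta'\in\mathcal A$ form an angle $\vartheta\in(0,\pi/2]$. Let $O$ be the quarter turn of their plane for which $\theta'=\theta\cos\vartheta+O\theta\sin\vartheta$. Then

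$$
\theta\sin\vartheta=O\theta\cos\vartheta-O\theta',\qquad\theta'\sin\vartheta=O\theta-O\theta'\cos\vartheta.
$$

The triangle inequality gives

$$
\{\nu(\theta)+\nu(\theta')\}\sin\vartheta\le(1+\cos\vartheta)\{\nu^\perp(\theta)+\nu^\perp(\theta')\}.
$$

Hence $\tan(\vartheta/2)<1/s$. Put $\delta=2\arctan(1/s)$. Since $\mathcal A=-\mathcal A$, any two points of $\mathcal A$ form an angle less than $\delta$ or greater than $\pi-\delta$.

**Step 2.** For $\theta\in\mathcal A$, (2.4.15) gives

$$
b\ge\nu(\theta)>sb\sqrt{1-\langle\theta,w\rangle^2}.
$$

Thus $\mathcal A=\mathcal A^+\cup(-\mathcal A^+)$, where $\mathcal A^+$ lies in the cap of radius $\arcsin(1/s)$ around $w$. The hypothesis on $t$ says that $s^4\ge s^2+1$, which is equivalent to $2\arcsin(1/s)\le\pi-\delta$. By Step 1, $\mathcal A^+$ has diameter at most $\delta$.

The spherical isodiametric inequality states that a measurable set of diameter at most $\delta<\pi$ has no larger measure than a cap of radius $\delta/2$ (Böröczky & Sagmeister, 2020, Theorem 1.2). For $N=1$ the same conclusion is immediate, since $\mathcal A^+$ lies in a half circle. Therefore

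$$
\sigma(\mathcal A)\le\sigma\Big\{\theta:|\theta_0|>s\sqrt{1-\theta_0^2}\Big\}=\mathbb P(|t_N|>t).\qquad\square
$$

### 2.4.4 Proof of Theorem 2.3.1

**Step 1.** We make the blocks independent. The $Z_r$ are contrasts, so we may center $X_t$. Then $|X_t|_\infty\le2\tau$. Since $\psi_\tau$ is 1-Lipschitz, Hölder's inequality shows that the coordinates of $X_t$ have bounded variances and $L_2$ dependence measures $O(\varrho^k)$. Their autocovariances therefore decay geometrically.

Let $L=\log(dn)$ and $m=\lceil CL\rceil$. For large $C$, the $m$-dependent sequence $X_t'=\mathbb E[X_t\mid\epsilon_{t-m},\dots,\epsilon_t]$ satisfies

$$
\max_j\|X_{t,j}-X'_{t,j}\|_2\le(dn)^{-3}.
$$

Choose integers $b$ with $b/L^3\to\infty$ and $\tau^2b^2L^5=o(n)$. Cut each block into $n'=\lfloor n/(b+m)\rfloor$ pieces of length $b$, each followed by a gap of length $m$, and a remainder. Let $B_r'$ be $n^{-1/2}$ times the sum of $X_t'$ over the pieces of block $r$.

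The piece sums are i.i.d. across all blocks. Within a block, the gap sums are independent, with coordinates bounded by $2m\tau$ and variances $O(m)$. Bernstein's inequality and a union bound give

$$
|B_r-B_r'|_\infty=O_{\mathbb P}\Big(\sqrt{mL/b}+\frac{\tau(mL+b)}{\sqrt n}\Big)=o_{\mathbb P}(L^{-1/2}).\tag{2.4.16}
$$

**Step 2.** Fix $k$ nonzero multiplier vectors $e^{(1)},\dots,e^{(k)}$. Stack $Z_0$ and the vectors $N^{-1/2}\sum_re_r^{(i)}Z_r$ into one vector of dimension $p'=(k+1)p$. When computed from the $B_r'$, this vector is a normalized sum of $n'$ i.i.d. centered vectors. Their coordinates are bounded by $b_n=C\tau\sqrt b$ and have variances between two positive constants.

For such sums, Theorem 2.1 of Chernozhukov et al. (2022) bounds the error of Gaussian approximation over rectangles by

$$
C\{b_n^2\log^5(p'n')/n'\}^{1/4}=o(1).
$$

By Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1), moving all faces of a rectangle by $x$ changes its Gaussian probability by $O(x\sqrt L)$. Hence (2.4.16) extends the approximation to the original stacked vector. The approximating law is that of model (2.1.1) with $\Sigma=\operatorname{cov}(B_1')$.

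**Step 3.** Let $U$ be the minimum of the $k$ bootstrap statistics. Choose $-\infty=x_0<\dots<x_M=\infty$ so that, in the Gaussian model, $T$ falls in each interval with probability $1/M$. In either model,

$$
\sum_i\mathbb P(x_{i-1}<T\le x_i,\ U>x_i)\le\mathbb P(T\le U)\le\sum_i\mathbb P(x_{i-1}<T\le x_i,\ U>x_{i-1}).
$$

By inclusion and exclusion, each sum is a fixed finite combination of rectangle probabilities. In the Gaussian model $T$ and $U$ are independent, so the two sums differ by $1/M$. Letting $n\to\infty$ and then $M\to\infty$ shows that $\mathbb P(T\le U)$ differs between the two models by $o(1)$.

Let $\widehat p=\mathbb P^*(T^*\ge T)$, and let $\widehat p_{\mathrm G}$ be its Gaussian counterpart. Integrating over the multipliers and using dominated convergence gives $\mathbb E\widehat p^{\,k}-\mathbb E\widehat p_{\mathrm G}^{\,k}\to0$ for every $k$. By polynomial approximation, the same holds for every continuous function on $[0,1]$.

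Now $T>\chi_\alpha$ implies $\widehat p\le\alpha$, while $\widehat p_{\mathrm G}<\alpha'$ implies rejection at level $\alpha'$ in the Gaussian model. Thus for every $\alpha'\in(\alpha,1)$,

$$
\limsup_{n\to\infty}\mathbb P(T>\chi_\alpha)\le\limsup_{n\to\infty}\mathbb P(\widehat p_{\mathrm G}<\alpha')\le\pi_N(\alpha').
$$

Letting $\alpha'\downarrow\alpha$ concludes the proof. □

# Bibliography

Arlot, S., Blanchard, G., & Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *The Annals of Statistics*, *38*(1), 51–82.

Birnbaum, Z. W. (1942). An inequality for Mill's ratio. *The Annals of Mathematical Statistics*, *13*, 245–246.

Böröczky, K. J., & Sagmeister, Á. (2020). The isodiametric problem on the sphere and in the hyperbolic space. *Acta Mathematica Hungarica*, *160*, 13–32. arXiv:1812.09753.

Canay, I. A., Romano, J. P., & Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica*, *85*(3), 1013–1030.

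Chernozhukov, V., Chetverikov, D., & Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *The Annals of Statistics*, *41*(6), 2786–2819.

Chernozhukov, V., Chetverikov, D., & Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *The Annals of Probability*, *45*(4), 2309–2352.

Chernozhukov, V., Chetverikov, D., Kato, K., & Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *The Annals of Statistics*, *50*(5), 2562–2586.

Chernozhukov, V., & Koike, Y. (2026). Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214.

Cordero-Erausquin, D., Fradelizi, M., & Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis*, *214*(2), 410–427.

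Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, *53*, 281–301.

Hall, P. (1992). *The bootstrap and Edgeworth expansion*. Springer.

Han, K. (2023). *Robust autocovariance change point analysis for heavy-tailed time series* [Doctoral dissertation, University of Georgia].

Ibragimov, R., & Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics*, *28*(4), 453–468.

Klartag, B., & Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *Proceedings of the 43rd ACM Symposium on Theory of Computing*, 31–40.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Latała, R., & Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *The Annals of Probability*, *27*(4), 1922–1938.

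Lopes, M. E., & Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Paouris, G., & Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *The Annals of Probability*, *46*(3), 1441–1454.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *The Annals of Mathematical Statistics*, *24*, 130–132.

Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proceedings of the National Academy of Sciences*, *102*(40), 14150–14154.
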